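\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\usepackage[margin=1.2in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hX}{\widehat X}
\newcommand{\SGD}{\operatorname{SGD}}
\newcommand{\proj}{\operatorname{proj}}

\title{The Sample Complexity of Sum-of-Minimum Optimization}
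\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sum-of-minimum optimization fits $k$ parameters to $N$ loss functions and charges each function only for the parameter that suits it best. We ask how large $N$ must be for the fitted parameters to serve new functions from the same distribution, in arbitrary dimension. For every $k\geq2$, and for smooth strongly convex losses whose condition number $\kappa$ exceeds an absolute constant, we prove that the minimax excess risk is
\[
\min\Big\{1,\ (k\ln k/N)^{1/3},\ \sqrt{\kappa k\ln k/N}\Big\}
\]
up to absolute constants. For convex losses, a second parameter therefore raises the sample complexity from order $\epsilon^{-2}$ to order $\epsilon^{-3}$. We also determine the worst-case excess risk of the global minimizer of the training objective. It has an additional term $\kappa^2k/N$, up to logarithms, so solving the training problem exactly can be far from statistically optimal.
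\end{abstract}

\maketitle

\section{Introduction}

Ding, Chen, Wang and Yin \cite{DCWY} introduced the sum-of-minimum problem
\begin{equation}\label{eq:som}
\operatorname*{minimize}_{X=(x_1,\dots,x_k)}\ F_N(X):=\frac1N\sum_{i=1}^N\min\{f_i(x_1),\dots,f_i(x_k)\}.
\end{equation}
They extended \texttt{$k$-means++} and Lloyd's algorithm to it. For $L$-smooth and $\mu$-strongly convex sub-functions, they showed that the initialization has approximation ratio $\Theta(\kappa^2\ln k)$, where $\kappa=L/\mu$. This guarantee concerns the training objective. Their experiments also report the loss on test data, and that loss is our subject.

Suppose that $f_1,\dots,f_N$ are independent draws from an unknown distribution $P$, and that the parameters range over a ball $W\subset\bR^d$. The risk and the excess risk of $X$ are
\begin{equation}\label{eq:risk}
F(X)=\bE_{f\sim P}\min_{j\in[k]}f(x_j),\qquad \cE(X)=F(X)-\min_{W^k}F.
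\end{equation}
\emph{How small can $\cE$ be made, whatever the dimension, and does solving \eqref{eq:som} achieve this?}

Two special cases are well understood. The case $k=1$ is \textbf{stochastic convex optimization}. There $F_N$ need not converge uniformly to $F$ at any dimension-free rate, but its minimizer is stable under a change of one sample and has excess risk $O(\kappa/N)$ \cite{SSSS,Feldman}. The case $f(x)=\frac12\|x-y\|^2$ is \textbf{$k$-means clustering}. There the minimizer is unstable, but the loss is built from linear functions of the data, and uniform convergence holds \cite{BDL,AC}. The general problem has neither stability nor uniform convergence.

We show that a dimension-free rate exists nevertheless, and that it differs from the rates in both special cases. We normalize $L$ and the diameter of $W$ to one, and set
\begin{equation}\label{eq:rate}
\eps=\eps(N,k,\kappa):=\min\left\{1,\ \Big(\frac{k\ln k}{N}\Big)^{1/3},\ \sqrt{\frac{\kappa k\ln k}{N}}\right\}.
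\end{equation}
We prove the following for all $k\geq2$.
\begin{itemize}
\item An explicit algorithm has expected excess risk $O(\eps)$. It does not need smoothness, and $\kappa=\infty$ is allowed.
\item Every estimator has worst-case excess risk $\Omega(\eps)$, even for smooth losses, once $\kappa$ exceeds an absolute constant. Hence a small target accuracy $\epsilon$ takes $\Theta(k\ln k\cdot\min\{\kappa,1/\epsilon\}/\epsilon^2)$ samples.
\item In the same range of $\kappa$, the global minimizer of \eqref{eq:som} has worst-case excess risk of order $\eps+\min\{1,\kappa^2k/N\}$, up to a factor $\ln^2(2N)$ in the second term. The upper bound extends to the iterates of the generalized Lloyd's algorithm with exact group updates, after adding three times their training error.
\end{itemize}

Section~\ref{sec:prelim} reviews earlier work and fixes the assumptions. Section~\ref{sec:alg} describes the algorithm, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

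We write $[k]=\{1,\dots,k\}$ and $a_+=\max\{a,0\}$, and $\|\cdot\|$ is the Euclidean norm. The notation $a\lesssim b$ means $a\leq Cb$ for an absolute constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$. The integral of $g$ against a measure $P$ is written $Pg$.

\section{Related Work and Preliminary}\label{sec:prelim}

\subsection{Related work}
Problem \eqref{eq:som} is studied as an optimization problem in \cite{DCWY,VG}. Generalization bounds for best-of-$k$ losses are known in terms of the pseudo-dimension of the underlying models \cite{MMRS}, and in terms of Rademacher complexity for mixed linear regression \cite{PMSG}. These bounds rely on uniform convergence, which for general convex losses needs a sample size linear in $d$ \cite{Feldman}.

For $k$-means in high dimension, Bartlett, Linder and Lugosi \cite{BLL} proved a lower bound of order $\sqrt{k/N}$. The upper bound $k/\sqrt N$ of \cite{BDL} was later improved to $\sqrt{k/N}$ times logarithms; see Appert and Catoni \cite{AC} and the references there. Cohen-Addad, Lattanzi and Schwiegelshohn \cite{CLS} obtained $\sqrt{k\ln k/N}$, and the recent preprint \cite{kmeans} obtains their rate uniformly over all sets of centers. These results concern $\kappa=1$, for which we claim no new rate.

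The closest dimension-free result for a broad class of non-convex losses that we know is due to Park, \c{S}im\c{s}ekli and Erdogdu \cite{PSE}. For piecewise strongly convex and smooth losses, they cover only the points that constant-step stochastic gradient descent (SGD) can reach. They bound the gap between the training and test losses of these iterates, in terms of the contraction factor of one step. They do not determine the excess risk \eqref{eq:risk}.

Several of our tools come from earlier work. Enumerating the labelings of a small sample goes back to Inaba, Katoh and Imai \cite{IKI}. Building a cover from the runs of an online algorithm is used by Zhang \cite{Zhang} and in \cite{PSE}. Carmon, Livni and Yehudayoff \cite{CLY} showed for $k=1$ that $\widetilde O(d/\epsilon+1/\epsilon^2)$ samples suffice for every empirical minimizer. Like them, we use that a bounded nonnegative variable with small mean has small variance. Our lower bounds use Feldman's \cite{Feldman} random convex bumps on well-separated directions. The new ingredients are a dimension-free covering bound for the near-minimizers of $F$, and an instance in which the minimum over $k$ parameters makes exponentially many bump locations exactly tie for optimality.

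\subsection{Definitions and assumptions}
Let $W\subset\bR^d$ be the closed ball of radius $1/2$ about the origin. Let $k\geq2$ and $\kappa\in[1,\infty]$. We consider two assumptions on the functions $f$ drawn from $P$.

\begin{assumption}\label{asp:smooth}
The function $f:\bR^d\to\bR$ is $1$-smooth and $\frac1\kappa$-strongly convex, and it has a minimizer in $W$.
\end{assumption}

\begin{assumption}\label{asp:lip}
At each $x\in W$, the function $f$ has a specified subgradient $\nabla f(x)$ with $\|\nabla f(x)\|\leq1$ and
\[
f(y)\geq f(x)+\langle\nabla f(x),y-x\rangle+\frac1{2\kappa}\|y-x\|^2,\qquad y\in W.
\]
\end{assumption}

Assumption~\ref{asp:smooth} is the setting of \cite{DCWY} together with a choice of scale. For $L$-smooth functions and a ball of diameter $D$, all risk bounds are multiplied by $LD^2$. Assumption~\ref{asp:smooth} implies Assumption~\ref{asp:lip}. We take function values and subgradients to be jointly measurable in $(f,x)$, and all parameters are restricted to $W$.

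Write $h_X(f)=\min_jf(x_j)$, so that $F(X)=Ph_X$, and let $X^*$ minimize $F$. Adding a constant to a function $f$ does not affect $\cE$. In the upper bounds we therefore assume $\min_Wf=0$, which gives $0\leq h_X\leq1$. We also write
\[
s=\frac{k\ln k}{N},\qquad \kappa_v=\min\{\kappa,1/v\}\quad(0<v\leq1).
\]
Checking the cases in \eqref{eq:rate} shows that $\eps\geq N^{-1/2}$ and
\begin{equation}\label{eq:fixed}
s\kappa_\eps\geq\eps^2,\qquad\text{with equality if }\eps<1.
\end{equation}

\begin{definition}[Group-optimal]
A tuple $X$ is group-optimal for $f_1,\dots,f_N$ if each $x_j$ minimizes $\sum_{i\in C_j}f_i$ over $W$ for some nonempty $C_j\subset[N]$.
\end{definition}

The initialization of \cite{DCWY} returns a group-optimal tuple, with each $C_j$ a singleton. Lloyd steps that minimize the group objectives exactly over $W$, and leave the parameters of empty groups unchanged, preserve this property.

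\section{Algorithms}\label{sec:alg}

The algorithm has two phases. A small part of the sample generates a list of candidates, and the rest selects one of them.

\subsection{Candidate generation}
Given $f_1,\dots,f_n$, let $z_1=0$ and
\[
z_{r+1}=\proj_W\big(z_r-\gamma_r\nabla f_r(z_r)\big).
\]
We define $\SGD(f_1,\dots,f_n)$ by the standard rules (see \cite{LSB} for the second):
\begin{itemize}
\item If $1\leq n\leq\kappa^2$, use $\gamma_r=n^{-1/2}$ and return $\frac1n\sum_{r=1}^nz_r$.
\item If $n>\kappa^2$, use $\gamma_r=\frac{2\kappa}{r+1}$ and return $\frac2{n(n+1)}\sum_{r=1}^nrz_r$.
\end{itemize}
For $n=0$ the output is $0$. We do not know which samples belong to the same optimal cluster, so we run this procedure on the classes of every labeling of the first $T$ samples.

\subsection{Selection}
The remaining samples are independent of the candidates. We return the candidate with the least sum-of-minimum objective on them, as in Algorithm~\ref{alg:main}.

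\begin{algorithm}[htb]
\caption{Enumerate and select}\label{alg:main}
\begin{algorithmic}[1]
\State Set $T=\lfloor\eps N/(4\ln k)\rfloor$ and $\cC=\emptyset$.
\For{each labeling $\sigma\in[k]^T$}
\State For each $j\in[k]$, let $x_j=\SGD\big((f_i)_{i\leq T,\ \sigma_i=j}\big)$.
\State Add $(x_1,\dots,x_k)$ to $\cC$.
\EndFor
\State Return $\hX\in\cC$ minimizing $\sum_{i>T}h_X(f_i)$.
\end{algorithmic}
\end{algorithm}

The list can have $k^T$ elements. The purpose of the algorithm is to attain the statistical limit, and it does not run in polynomial time.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{The minimax rate}
Our first theorem bounds the excess risk of Algorithm~\ref{alg:main}.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{asp:lip}, in every dimension, the output of Algorithm~\ref{alg:main} satisfies $\bE\,\cE(\hX)\lesssim\eps(N,k,\kappa)$.
\end{theorem}

A plain union bound over the candidates, with the best choice of $T$, gives only $\min\{s^{1/4},(\kappa s)^{1/3}\}$. The improvement comes from the following property of the set of near-minimizers
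\[
\cX(v)=\{X\in W^k:\cE(X)\leq v\}.
\]

\begin{proposition}\label{prop:cover}
Under Assumption~\ref{asp:lip}, for every $v\in(0,1]$ there are finite sets $\cM_v,\cN_v\subset\cX(v)$ with the following properties.
\begin{enumerate}
\item[(a)] Every $X\in\cX(v)$ has an $X'\in\cM_v$ with $P|h_X-h_{X'}|\lesssim v$, and
\[
\ln(1+|\cM_v|)\lesssim k\ln k\cdot\frac{\kappa_v}{v}.
\]
\item[(b)] Every $X\in\cX(v)$ has an $X'\in\cN_v$ with $P(h_X-h_{X'})^2\lesssim v$, and
\[
\ln(1+|\cN_v|)\lesssim k\ln k\cdot\frac{\kappa_v}{v}\cdot\min\{1,(\kappa v)^{1/10}\}.
\]
\end{enumerate}
\end{proposition}

The idea is as follows. For any $X$, a short run of subgradient steps produces a tuple $Y$ such that $h_Y$ exceeds $h_X$ by little on average. If $X$ is nearly optimal, then $h_Y$ cannot fall much below $h_X$ either, since $Y$ would then beat the optimum. Proposition~\ref{prop:cover} is proved in Appendix~\ref{app:cover}, and Theorem~\ref{thm:upper} in Appendix~\ref{app:upper}.

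The next theorem shows that the dependence on $N$, $k$ and $\kappa$ is optimal.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\kappa_0$ with the following property. For all $\kappa\in[\kappa_0,\infty]$, $k\geq2$ and $N\geq1$, there is a dimension $d\lesssim k\kappa_\eps^2$ such that every estimator $\hX\in W^k$, possibly randomized, satisfies
\[
\bE\,\cE(\hX)\gtrsim\eps(N,k,\kappa)
\]
for some finitely supported $P$ obeying Assumption~\ref{asp:smooth}.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Its instance has $\exp(\Omega(km\ln k))$ well-separated optimal tuples, while its functions have curvature of order $m^{-1/2}$ or more. This curvature lets us improve one hidden tuple by order $m^{-1/2}$ without losing convexity. Locating that tuple takes order $m^{3/2}k\ln k$ samples, which explains the exponent $1/3$.

\subsection{Excess risk of the global minimizer and of Lloyd's algorithm}
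We now turn to estimators obtained by optimizing \eqref{eq:som} directly.

\begin{theorem}\label{thm:erm}
Suppose that Assumption~\ref{asp:smooth} holds with $\kappa<\infty$. Let $\hX$ be an estimator whose output is always group-optimal, or always a global minimizer of $F_N$ over $W^k$. Then
\[
\bE\,\cE(\hX)\leq3\,\bE\Big[F_N(\hX)-\min_{W^k}F_N\Big]+C\left(\eps+\frac{\kappa^2k\ln^2(2N)}{N}\right),
\]
where $C$ is an absolute constant.
\end{theorem}

Thus a bound on the training error of the initialization of \cite{DCWY}, or of the exact Lloyd iterates that follow it, yields a dimension-free bound on the test error. The proof is in Appendix~\ref{app:erm}. The last term cannot be removed.

\begin{theorem}\label{thm:ermlower}
Let $\kappa_0\leq\kappa<\infty$, $k\geq2$ and $N\geq1$. For every rule $\hX$ that selects a global minimizer of $F_N$ over $W^k$, there are a dimension $d$ and a distribution $P$ obeying Assumption~\ref{asp:smooth} such that
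\[
\bE\,\cE(\hX)\gtrsim\eps+\min\Big\{1,\frac{\kappa^2k}{N}\Big\}.
\]
\end{theorem}

Theorem~\ref{thm:ermlower} is proved in Appendix~\ref{app:lower}. The global minimizer attains the minimax rate once $N\geq\kappa^3k\ln^4(2N)$. At $N\asymp\kappa^2k$, however, it can have constant excess risk, while Algorithm~\ref{alg:main} achieves $O((\ln k/\kappa^2)^{1/3})$. Additional $\ell_2$ regularization closes this gap up to logarithms.

\begin{corollary}\label{cor:ridge}
Suppose that Assumption~\ref{asp:smooth} holds with any $\kappa\in[1,\infty]$. Let $\lambda=(k\ln^2(2N)/N)^{1/3}$, and let $\hX$ minimize \eqref{eq:som} over $W^k$ with each $f_i$ replaced by $f_i+\frac\lambda2\|\cdot\|^2$. Then $\bE\,\cE(\hX)\lesssim\lambda$.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

Sum-of-minimum models can be learned at a rate that does not depend on the dimension. For $\kappa\geq\kappa_0$ the rate is \eqref{eq:rate}, and exact minimization of the training objective attains it when $N$ is large compared with $\kappa^3k$. We leave open whether the factor $\ln^2(2N)$ in Theorem~\ref{thm:erm} is needed. Our hard instances are not quadratic, so the dependence on $\kappa$ for quadratic sub-functions is also open.

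\begin{thebibliography}{99}
\bibitem{AC} G. Appert and O. Catoni, \emph{New bounds for $k$-means and information $k$-means}, arXiv:2101.05728, 2021.
\bibitem{BLL} P. Bartlett, T. Linder and G. Lugosi, \emph{The minimax distortion redundancy in empirical quantizer design}, IEEE Trans. Inform. Theory 44 (1998).
\bibitem{BDL} G. Biau, L. Devroye and G. Lugosi, \emph{On the performance of clustering in Hilbert spaces}, IEEE Trans. Inform. Theory 54 (2008).
\bibitem{CLY} D. Carmon, R. Livni and A. Yehudayoff, \emph{The sample complexity of ERMs in stochastic convex optimization}, arXiv:2311.05398, 2023.
\bibitem{CLS} V. Cohen-Addad, S. Lattanzi and C. Schwiegelshohn, \emph{Almost optimal PAC learning for $k$-means}, STOC, 2025.
\bibitem{DCWY} L. Ding, Z. Chen, X. Wang and W. Yin, \emph{Efficient algorithms for sum-of-minimum optimization}, arXiv:2402.07070, 2024.
\bibitem{Feldman} V. Feldman, \emph{Generalization of ERM in stochastic convex optimization: the dimension strikes back}, NeurIPS, 2016.
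\bibitem{Hoeffding} W. Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc. 58 (1963).
\bibitem{IKI} M. Inaba, N. Katoh and H. Imai, \emph{Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering}, SoCG, 1994.
\bibitem{LSB} S. Lacoste-Julien, M. Schmidt and F. Bach, \emph{A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method}, arXiv:1212.2002, 2012.
\bibitem{MMRS} Y. Mansour, M. Mohri, J. Ro and A. T. Suresh, \emph{Three approaches for personalization with applications to federated learning}, arXiv:2002.10619, 2020.
\bibitem{kmeans} \emph{Optimal rates for learning $k$-means}, preprint, arXiv:2612.45100.
\bibitem{PMSG} S. Pal, A. Mazumdar, R. Sen and A. Ghosh, \emph{On learning mixture of linear regressions in the non-realizable setting}, ICML, 2022.
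\bibitem{PSE} S. Park, U. \c{S}im\c{s}ekli and M. A. Erdogdu, \emph{Generalization bounds for stochastic gradient descent via localized $\varepsilon$-covers}, arXiv:2209.08951, 2022.
\bibitem{SSSS} S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan, \emph{Stochastic convex optimization}, COLT, 2009.
\bibitem{VG} G. Van Dessel and F. Glineur, \emph{Global and local approaches for the minimization of a sum of pointwise minima of convex functions}, arXiv:2501.19372, 2025.
\bibitem{Zhang} T. Zhang, \emph{Covering number bounds of certain regularized linear function classes}, J. Mach. Learn. Res. 2 (2002).
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:cover}}\label{app:cover}

In the next two lemmas, $P'$ is a distribution obeying Assumption~\ref{asp:lip}, and $f_1,\dots,f_n$ are independent draws from it. The first lemma is standard.

\begin{lemma}\label{lem:sgd}
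Let $z$ minimize $G(x)=P'f(x)$ over $W$, and let $u=\SGD(f_1,\dots,f_n)$ with $n\geq0$. Then
\[
\bE\,G(u)-G(z)\leq2\min\Big\{\frac1{\sqrt{n+1}},\frac{\kappa}{n+1}\Big\},\qquad \bE\|u-z\|^2\leq\frac{4\kappa^2}{n+1}.
\]
\end{lemma}

\begin{proof}
The case $n=0$ is trivial. Let $d_r=\bE\|z_r-z\|^2$. Expanding one step gives
\[
\bE\,G(z_r)-G(z)\leq\frac{\gamma_r}2+\frac{\gamma_r^{-1}-\kappa^{-1}}2d_r-\frac{\gamma_r^{-1}}2d_{r+1}.
\]
If $n\leq\kappa^2$, averaging over $r$ and using convexity gives the error $n^{-1/2}$, which is at most $\kappa/n$. If $n>\kappa^2$, multiply by $r$ and sum. The terms $d_r$ telescope, and the error is at most $2\kappa/(n+1)\leq2/\sqrt{n+1}$. The second bound follows from $G(x)-G(z)\geq\|x-z\|^2/(2\kappa)$.
\end{proof}

Given $u\in W$, a radius $\rho>0$, functions $f_1,\dots,f_n$ and bits $b_1,\dots,b_n$, define
\begin{equation}\label{eq:dom}
w_1=u,\qquad w_{r+1}=\proj_{W\cap B(u,\rho)}\Big(w_r-\frac{\rho}{\sqrt n}\,b_r\nabla f_r(w_r)\Big),\qquad y=\frac1n\sum_{r=1}^nw_r,
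\end{equation}
where $B(u,\rho)$ is the closed ball of radius $\rho$ about $u$.

\begin{lemma}\label{lem:dom}
Let $x\in W\cap B(u,\rho)$, and choose $b_r=1$ exactly when $f_r(w_r)>f_r(x)$. Then $\|y-x\|\leq2\rho$ and
\[
\bE\,P'\big(f(y)-f(x)\big)_+\leq\rho/\sqrt n.
\]
\end{lemma}

\begin{proof}
Both $x$ and $y$ lie in $B(u,\rho)$. With $\gamma=\rho/\sqrt n$, convexity of $f_r$ gives
\[
\|w_{r+1}-x\|^2\leq\|w_r-x\|^2-2\gamma\big(f_r(w_r)-f_r(x)\big)_++\gamma^2.
\]
Hence $\sum_r(f_r(w_r)-f_r(x))_+\leq\rho\sqrt n$. Take expectations, and use that $f_r$ is independent of $w_r$ and that $w\mapsto P'(f(w)-f(x))_+$ is convex.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
Fix an integer $m\geq1$ and a real number $t\geq km$, to be chosen later.

\emph{Step 1: a random approximation.}
Fix $X\in\cX(v)$. Let $A_j$ be the set of $f$ for which $j$ is the first index attaining $h_X(f)$. Let $p_j=P(A_j)$, let $P_j=P(\cdot\mid A_j)$, and let $z_j$ minimize $P_jf(\cdot)$ over $W$. If $p_j=0$, take $P_j=P$. Put
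\[
n_j=\min\{m,\lfloor tp_j\rfloor\},\qquad \bar n_j=\max\{n_j,1\}.
\]
Since $\bar n_j\geq\min\{m,tp_j/2\}$, we have
\begin{equation}\label{eq:alloc}
\sum_j\frac{p_j}{\bar n_j}\leq\frac1m+\frac{2k}t\leq\frac3m.
\end{equation}
Construct $Y=(y_1,\dots,y_k)$ with independent components as follows. If $n_j=0$, let $y_j=0$ and $\rho_j=1$. Otherwise draw $2n_j$ functions from $P_j$, and let $u_j$ be the output of $\SGD$ on the first $n_j$ of them. Let $\rho_j$ be the least element of $\{1/m,2/m,\dots,1\}$ that is at least $\|u_j-x_j\|$. Obtain $y_j$ from Lemma~\ref{lem:dom}, applied with $u_j,\rho_j,x_j$ and the other $n_j$ functions.

In both cases, the error $\delta_j=p_jP_j(f(y_j)-f(x_j))_+$ satisfies
\begin{equation}\label{eq:delta}
\bE[\delta_j\mid\rho_j]\leq p_j\rho_j/\sqrt{\bar n_j},\qquad\text{and}\qquad\|y_j-x_j\|\leq2\rho_j.
\end{equation}
If $\kappa<\infty$, then
\[
F(X^*)\leq\sum_jp_jP_jf(z_j)\leq F(X)-\frac1{2\kappa}\sum_jp_j\|x_j-z_j\|^2,
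\]
so $\sum_jp_j\|x_j-z_j\|^2\leq2\kappa v$. For $n_j\geq1$ we have $\rho_j\leq\|x_j-z_j\|+\|u_j-z_j\|+1/m$. Lemma~\ref{lem:sgd} then gives $\bE\rho_j^2\leq3\|x_j-z_j\|^2+15\kappa^2/\bar n_j$, and this bound is trivial for $n_j=0$. With \eqref{eq:alloc}, \eqref{eq:delta} and the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:radii}
\bar\rho^{\,2}:=\bE\sum_jp_j\rho_j^2\leq\min\Big\{1,\ 6\kappa v+\frac{45\kappa^2}m\Big\},\qquad \bE\sum_j\delta_j\leq\bar\rho\sqrt{\frac3m}.
\end{equation}

\emph{Step 2: the approximation is two-sided.}
For $J\subset[k]$, let $Y^J$ be $X$ with $x_j$ replaced by $y_j$ for each $j\in J$. Evaluating each $f\in A_j$ at the $j$-th component of $Y^J$ gives $P(h_{Y^J}-h_X)_+\leq\sum_{j\in J}\delta_j$. Near-optimality of $X$ gives $P(h_{Y^J}-h_X)\geq-v$. Since $|a|=2a_+-a$,
\begin{equation}\label{eq:twosided}
P|h_{Y^J}-h_X|\leq2\sum_{j\in J}\delta_j+v.
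\end{equation}

\emph{Step 3: counting.}
Define a probability measure $\Lambda$ on $W$ that does not depend on $X$. Choose $n\in\{0,\dots,m\}$, $\rho\in\{1/m,\dots,1\}$ and $b\in\{0,1\}^n$ uniformly, and draw $2n$ functions from $P$. Run $\SGD$ on the first $n$ to get $u$, and then run \eqref{eq:dom} on the others. Let $\Lambda$ be the law of the output, which is $0$ if $n=0$.

The point $y_j$ arises from the same procedure for particular choices of $n$, $\rho$ and $b$, and $p_jP_j\leq P$. Hence the law of $y_j$ is at most
\[
m(m+1)\,2^{n_j}p_j^{-2n_j}\cdot\Lambda,
\]
where $p_j^0=1$. For $n_j\geq1$ we have $p_j\geq n_j/t$, and $n\mapsto n\ln(et/n)$ increases on $(0,t]$. So $n_j\ln(1/p_j)\leq m\ln(et/m)$. Using also $m(m+1)\leq e^m$, we find that the law of $Y$ is at most $e^H\Lambda^{\otimes k}$, where
\[
H=4km\ln(et/m).
\]
Now let $D(X,Y)$ be the distance between $h_X$ and $h_Y$ in $L_1(P)$ or in $L_2(P)$. Suppose that $\bE\,D(X,Y)\leq r$ for every $X\in\cX(v)$. By Markov's inequality, the closed $D$-ball of radius $2r$ about any such $X$ has $\Lambda^{\otimes k}$-measure at least $e^{-H}/2$. A maximal subset of $\cX(v)$ with pairwise distances greater than $4r$ thus has at most $2e^H$ elements, and it covers $\cX(v)$ at radius $4r$.

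\emph{Step 4: proof of \textup{(a)}.}
Take $m=\lceil\kappa_v/v\rceil$ and $t=km$. If $\kappa v\geq1$, then $m\geq v^{-2}$ and $\bar\rho\leq1$. Otherwise $m\geq\kappa/v$ and $\bar\rho^{\,2}\leq51\kappa v$. In both cases \eqref{eq:radii} gives $\bE\sum_j\delta_j\leq13v$. By \eqref{eq:twosided}, $\bE\,P|h_Y-h_X|\leq27v$. Step 3 applies with $H=4km\ln(ek)$.

\emph{Step 5: proof of \textup{(b)}.}
If $\kappa v\geq1$, take $\cN_v=\cM_v$ and use $|h_X-h_{X'}|\leq1$. Otherwise set
\[
\theta=(\kappa v)^{1/5}<1,\qquad m=\lceil\kappa^2\theta^{-4}\rceil,\qquad t=km\theta^{-3}.
\]
Then $m^{-1/2}\leq v\theta^{-3}$, and \eqref{eq:radii} gives $\bar\rho^{\,2}\leq51\theta^4$ and $\bE\sum_j\delta_j\leq13v/\theta$.

Let $J$ be the random set of indices with $n_j<m$ or $\rho_j>\theta$. If $n_j<m$, then $p_j<m/t$, and \eqref{eq:delta} gives $\bE\delta_j\leq\sqrt{2p_j/t}\leq\sqrt{2m}/t$. If $n_j=m$, it gives $\bE[\delta_j\mathbf1_{\rho_j>\theta}]\leq p_j\bE\rho_j^2/(\theta\sqrt m)$. Therefore
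\[
\bE\sum_{j\in J}\delta_j\leq\frac{k\sqrt{2m}}t+\frac{51\theta^3}{\sqrt m}\leq53v.
\]
Corresponding components of $Y$ and $Y^J$ are within $2\theta$ of each other, so $|h_Y-h_{Y^J}|\leq2\theta$. It follows that
\begin{align*}
P(h_Y-h_X)^2&\leq2P|h_{Y^J}-h_X|+4\theta P|h_Y-h_{Y^J}|\\
&\leq6P|h_{Y^J}-h_X|+4\theta P|h_Y-h_X|.
\end{align*}
By \eqref{eq:twosided}, the expectation of the right-hand side is $\lesssim v$. Step 3 applies in $L_2(P)$ with
\[
H=4km\ln(ek\theta^{-3})\lesssim k\ln k\cdot\kappa^2\theta^{-9/2}=k\ln k\cdot\frac\kappa v(\kappa v)^{1/10}.\qedhere
\]
\end{proof}

\section{Excess risk of Algorithm~\ref{alg:main}}\label{app:upper}

In the next two lemmas, $P_N$ is the empirical measure of $N$ draws from $P$. Either the draws are independent, or $P$ is uniform on a list of $2N$ items and the draws are without replacement.

\begin{lemma}\label{lem:max}
Let $\cG$ be a finite family of functions with $|g|\leq b$, and let $H\geq\ln(1+|\cG|)$. For $0<\lambda\leq1/b$,
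\begin{equation}\label{eq:offset}
\bE\max_{g\in\cG}\big[(P-P_N)g-\lambda Pg^2\big]_+\leq\frac H{\lambda N}.
\end{equation}
If $b=1$ and $Pg^2\leq v$ for all $g\in\cG$, then $\bE\max_g[(P-P_N)g]_+\leq2\sqrt{vH/N}+2H/N$.
\end{lemma}

\begin{proof}
Since $e^a\leq1+a+a^2$ for $|a|\leq1$, we have $Pe^{-\lambda g}\leq\exp(-\lambda Pg+\lambda^2Pg^2)$. For independent draws this gives
\[
\bE\exp\big(\lambda N[(P-P_N)g-\lambda Pg^2]\big)\leq1.
\]
The same holds without replacement, because sampling without replacement does not increase the expectation of a continuous convex function of the sample sum \cite[Theorem~4]{Hoeffding}. Sum over $\cG\cup\{0\}$ and apply Jensen's inequality to get \eqref{eq:offset}. For the last claim take $\lambda=\min\{1,\sqrt{H/(vN)}\}$.
\end{proof}

Let $v_\ell=2^{-\ell}$, and define $\bar\ell$ by $\eps\leq v_{\bar\ell}<2\eps$. For $X\in W^k$, let $v(X)$ be the least of $v_0,\dots,v_{\bar\ell}$ that is at least $\cE(X)$. Then
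\begin{equation}\label{eq:level}
\cE(X)\leq v(X)\leq2(\cE(X)+\eps).
\end{equation}
Write $\Delta(X)=(P-P_N)(h_X-h_{X^*})$.

\begin{lemma}\label{lem:list}
Under Assumption~\ref{asp:lip}, every fixed finite set $\cC\subset W^k$ satisfies
\[
\bE\max_{X\in\cC}\Big[\Delta(X)-\frac18\cE(X)\Big]_+\lesssim\eps+\frac{\ln(1+|\cC|)}N.
\]
\end{lemma}

\begin{proof}
We may assume $\eps<1$, since $|\Delta|\leq2$. We chain along the covers $\cN_{v_\ell}$ of Proposition~\ref{prop:cover}(b), where we may take $\cN_1=\{X^*\}$.

For $1\leq\ell\leq\bar\ell$, each $X'\in\cN_{v_\ell}$ lies in $\cX(v_{\ell-1})$. It therefore has a parent $X''\in\cN_{v_{\ell-1}}$ with $P(h_{X'}-h_{X''})^2\lesssim v_\ell$. Let $\Gamma_\ell$ be the maximum of $[(P-P_N)(h_{X'}-h_{X''})]_+$ over $X'\in\cN_{v_\ell}$. By Lemma~\ref{lem:max},
\[
\bE\Gamma_\ell\lesssim\sqrt{s\chi_\ell}+\frac{s\chi_\ell}{v_\ell},\qquad \chi_\ell=\kappa_{v_\ell}\min\{1,(\kappa v_\ell)^{1/10}\}\leq\kappa_\eps.
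\]
The sequence $\chi_\ell$ grows geometrically while $v_\ell\geq1/\kappa$, and it decays geometrically afterwards. Hence, by \eqref{eq:fixed},
\[
\sum_{\ell=1}^{\bar\ell}\bE\Gamma_\ell\lesssim\sqrt{s\kappa_\eps}+\frac{s\kappa_\eps}{\eps}=2\eps.
\]

For $X\in\cC$, let $X'\in\cN_{v(X)}$ be its approximation, and put $g_X=h_X-h_{X'}$. Following the parents from $X'$ to $X^*$ gives
\[
\Delta(X)\leq(P-P_N)g_X+\sum_\ell\Gamma_\ell.
\]
By \eqref{eq:level}, $Pg_X^2\leq K_1(\cE(X)+\eps)$ for an absolute constant $K_1\geq1$. Applying \eqref{eq:offset} to $\{g_X:X\in\cC\}$ with $\lambda=1/(8K_1)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $\eps<1$. By \eqref{eq:fixed}, $T+1\geq k\kappa_\eps/(4\eps)$. Also $T\leq N/2$.

Label each function by the first index attaining $h_{X^*}(f)$. Let $p_j$ be the probability of label $j$, and let $X^\circ\in\cC$ be the candidate produced by these labels. Given the labels, the $n_j$ samples with label $j$ are independent draws from the corresponding conditional law. As $n_j$ is binomial, $\bE\frac1{n_j+1}\leq\frac1{(T+1)p_j}$ whenever $p_j>0$. Lemma~\ref{lem:sgd}, Jensen's inequality and $\sum_j\sqrt{p_j}\leq\sqrt k$ give
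\[
\bE\,\cE(X^\circ)\leq2\sum_jp_j\,\bE\min\Big\{\frac1{\sqrt{n_j+1}},\frac\kappa{n_j+1}\Big\}\leq2\min\Big\{\sqrt{\frac k{T+1}},\frac{\kappa k}{T+1}\Big\}\leq8\eps.
\]

Condition on the first $T$ samples. Define $P_{N'}$ and $\Delta$ from the other $N'=N-T$ samples. The selection rule gives
\[
\cE(\hX)\leq\Delta(\hX)+P_{N'}(h_{X^\circ}-h_{X^*}).
\]
The last term has conditional expectation $\cE(X^\circ)$. Since $N'\geq N/2$ and $\ln|\cC|\leq\eps N/4$, Lemma~\ref{lem:list} gives $\bE\Delta(\hX)\leq\frac18\bE\,\cE(\hX)+O(\eps)$. Rearranging proves the theorem.
\end{proof}

\section{Excess risk of group-optimal estimators}\label{app:erm}

Fix a list $f_1,\dots,f_{2N}$ obeying Assumption~\ref{asp:smooth} with $\kappa<\infty$. Let $\cZ$ be the set of minimizers over $W$ of the sums $\sum_{i\in I}f_i$, for nonempty $I\subset[2N]$. The next lemma is the only step in the proof of Theorem~\ref{thm:erm} that uses smoothness.

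\begin{lemma}\label{lem:sup}
For $0<\gamma\leq1$, the vectors $(f_i(z))_{i\in[2N]}$ with $z\in\cZ$ have a $\gamma$-cover in the maximum norm whose cardinality has logarithm $\lesssim\kappa^2\ln(2N)/\gamma$.
\end{lemma}

\begin{proof}
Let $m=\lceil4\kappa^2/\gamma\rceil$, and let $z$ minimize $\sum_{i\in I}f_i$. Apply Lemma~\ref{lem:sgd} to the uniform distribution on $I$. It shows that, for some sequence of $m$ indices, $\SGD$ returns a point $u$ with $\|z-u\|^2\leq4\kappa^2/m$.

Put $\eta=2\kappa/m$ and start from $w=u$. While some $i$ has $|\langle\nabla f_i(u),w-z\rangle|>\eta$, move $w$ by $\pm\eta\nabla f_i(u)$, with the sign opposite to that of the inner product. Each move decreases $\|w-z\|^2$ by more than $\eta^2$, so there are at most $m$ moves. At the end, smoothness gives, for every $i$,
\[
\big|f_i(z)-f_i(u)-\langle\nabla f_i(u),w-u\rangle\big|\leq\tfrac12\|z-u\|^2+\eta\leq\frac{4\kappa^2}m\leq\gamma.
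\]
There are at most $(2N)^m(4N+1)^m$ possible pairs $(u,w)$.
\end{proof}

Let $Q$ be the uniform distribution on the list, and let $Q_N$ be the uniform distribution on a uniformly random half of it. Let $X_Q^*$ minimize $Qh_X$, and write
\[
\cE_Q(X)=Q(h_X-h_{X_Q^*}),\qquad\Delta(X)=(Q-Q_N)(h_X-h_{X_Q^*}).
\]

\begin{lemma}\label{lem:group}
The random variable $\Xi=\max_{X\in\cZ^k}[\Delta(X)-\frac12\cE_Q(X)]_+$ satisfies
\[
\bE\,\Xi\lesssim\eps+\kappa^2k\ln^2(2N)/N.
\]
\end{lemma}

\begin{proof}
Assume $\eps<1$. Apply Proposition~\ref{prop:cover}(a) to $Q$, and let $\cM=\bigcup_{\ell\leq\bar\ell}\cM_{v_\ell}$. By \eqref{eq:fixed},
\[
\ln(1+|\cM|)\lesssim k\ln k\cdot\kappa_\eps/\eps=\eps N.
\]
For $X\in\cZ^k$, let $X'\in\cM_{v(X)}$ be its approximation, and put $g_X=h_X-h_{X'}$. By \eqref{eq:level}, there is an absolute constant $K_2\geq1$ such that
\[
Q|g_X|\leq K_2(\cE_Q(X)+\eps),\qquad\cE_Q(X')\leq2(\cE_Q(X)+\eps).
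\]
Lemma~\ref{lem:list}, applied to $\cM$, gives a random variable $\Xi_0\geq0$ with $\bE\,\Xi_0\lesssim\eps$ such that, for all $X\in\cZ^k$,
\begin{equation}\label{eq:split}
\Delta(X)\leq\tfrac14(\cE_Q(X)+\eps)+\Xi_0+(Q-Q_N)g_X.
\end{equation}

We bound the last term by slicing $g_X$ according to its magnitude. Let $\alpha=1/(24K_2)$ and $A=\lceil\log_2(2N)\rceil$. For $a\in[A]$, put
\[
\gamma_a=2^{-a},\qquad\phi_a(r)=\operatorname{sign}(r)\min\{(|r|-\gamma_a)_+,\gamma_a\}.
\]
Each $\phi_a$ is $1$-Lipschitz, and $\sum_a\phi_a(r)=\operatorname{sign}(r)(|r|-\gamma_A)_+$ for $|r|\leq1$.

Apply Lemma~\ref{lem:sup} to each of the $k$ parameters, and enumerate $X'\in\cM$. This gives an $\alpha\gamma_a$-cover $\cG_a$ of $\{g_X:X\in\cZ^k\}$ in the maximum norm, with
\[
\ln(1+|\cG_a|)\lesssim\eps N+\kappa^2k\ln(2N)/\gamma_a.
\]
Define
\[
\Xi_a=\max_{\tilde g\in\cG_a}\big[(Q-Q_N)\phi_a(\tilde g)-\alpha Q|\phi_a(\tilde g)|\big]_+.
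\]
Since $|\phi_a|\leq\gamma_a$, inequality \eqref{eq:offset} with $\lambda=\alpha/\gamma_a$ gives
\begin{equation}\label{eq:slices}
\sum_{a=1}^A\bE\,\Xi_a\leq\sum_{a=1}^A\frac{\gamma_a\ln(1+|\cG_a|)}{\alpha N}\lesssim\eps+\frac{\kappa^2k\ln^2(2N)}N.
\end{equation}

Let $g=g_X$, and let $g_a\in\cG_a$ approximate it. Where $|g|\leq\gamma_a/2$, both $\phi_a(g)$ and $\phi_a(g_a)$ vanish. Elsewhere they differ by at most $\alpha\gamma_a$. Hence $\sum_a|\phi_a(g_a)-\phi_a(g)|\leq4\alpha|g|$ pointwise, and so
\[
\Big|g-\sum_a\phi_a(g_a)\Big|\leq4\alpha|g|+\frac1N,\qquad\sum_a|\phi_a(g_a)|\leq2|g|.
\]
The signed measure $Q-Q_N$ has weights $\pm1/(2N)$, so $|(Q-Q_N)\varphi|\leq Q|\varphi|$ for every $\varphi$. Consequently
\[
(Q-Q_N)g\leq6\alpha Q|g|+\frac1N+\sum_{a=1}^A\Xi_a\leq\tfrac14(\cE_Q(X)+\eps)+\frac1N+\sum_{a=1}^A\Xi_a.
\]
Combine this with \eqref{eq:split} and \eqref{eq:slices}.
\end{proof}

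\begin{proof}[Proof of Theorem~\ref{thm:erm}]
Suppose first that $\hX$ is a global minimizer, and assign each sample to a best parameter. A parameter that receives samples must minimize their sum. Replace every other parameter by a copy of one that receives samples. This leaves $F_N$ unchanged and cannot decrease $F$. So it suffices to treat group-optimal $\hX$.

Draw $2N$ independent functions from $P$, and use a random half of them, in random order, as the training sample. Then $\hX\in\cZ^k$. Let $\zeta=F_N(\hX)-\min F_N$. We have
\[
\cE_Q(\hX)\leq\Delta(\hX)+\zeta,\qquad\Delta(\hX)\leq\tfrac12\cE_Q(\hX)+\Xi.
\]
These give $\Delta(\hX)\leq\zeta+2\Xi$, and therefore
\[
(2Q-Q_N)(h_{\hX}-h_{X_Q^*})=\cE_Q(\hX)+\Delta(\hX)\leq3\zeta+4\Xi.
\]
The measure $2Q-Q_N$ is the empirical measure of the unused half, which is independent of $\hX$. So $\bE(2Q-Q_N)h_{\hX}=\bE F(\hX)$. The tuple $X_Q^*$ does not depend on the split, so
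\[
\bE(2Q-Q_N)h_{X_Q^*}=\bE\,Qh_{X_Q^*}\leq\bE\,Qh_{X^*}=F(X^*).
\]
Thus $\bE\,\cE(\hX)\leq3\bE\zeta+4\bE\,\Xi$. Apply Lemma~\ref{lem:group} conditionally on the list.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ridge}]
We may assume $\lambda\leq1$. Then $k\lesssim N$, and hence $s^{1/3}\lesssim\lambda$. The function $\frac12(f+\frac\lambda2\|\cdot\|^2)$ obeys Assumption~\ref{asp:smooth} with condition number $2/\lambda$, because its minimizer has norm at most that of any minimizer of $f$. The regularizer changes the risk of each tuple by at most $\lambda/8$. Theorem~\ref{thm:erm} gives
\[
\bE\,\cE(\hX)\lesssim\lambda+s^{1/3}+\frac{k\ln^2(2N)}{\lambda^2N}\lesssim\lambda.\qedhere
\]
\end{proof}

\section{Lower bounds}\label{app:lower}

\subsection{The construction}
Fix an integer $m\geq64$, and put
\[
\eta=m^{-1/2},\qquad\mu=\eta/8,\qquad R=\sqrt{1.01}.
\]
We write points as $x=(u,y)\in\bR^k\times\bR^{[m]\times\bZ_k}$, so $d=k(m+1)$. We work in the ball $B$ of radius $R$ about the origin and rescale afterwards.

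\emph{Codes.}
A word $w\in\bZ_k^m$ defines the unit vector $\mathbf v_w=\eta\sum_{r\in[m]}e_{(r,w_r)}$. Two words are \emph{disjoint} if they agree in no position. Any collection of pairwise disjoint words extends to $k$ pairwise disjoint words. A \emph{code} is a set of words in which any two agree in at most $3m/4$ positions.

Over any alphabet of $a\geq2$ letters, there is a code with at least $a^{m/8}$ words. Indeed, by the exponential Markov inequality, the fraction of words that agree with a given word in more than $3m/4$ positions is at most $a^{-3m/4}(2-1/a)^m$. This is at most $a^{-m/8}$, because $2-1/a\leq a^{5/8}$. A maximal code therefore has the stated size.

\emph{Bumps.}
Let
\[
\psi_w(y)=\tfrac12\big(\langle\mathbf v_w,y\rangle-0.95\big)_+^2,\qquad\psi_*=\psi_w(\mathbf v_w)=\tfrac1{800}.
\]
Suppose $\|y\|\leq R$. Then $\psi_w(y)\leq\frac54\psi_*$. For distinct words $w,w'$ in a code,
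\begin{equation}\label{eq:separate}
\langle\mathbf v_w+\mathbf v_{w'},y\rangle\leq\sqrt{3.5}\,R<1.9,
\end{equation}
so at most one word of the code has $\psi_w(y)>0$.

For a code $U$, let $\Psi_U(y)$ be half the squared distance from $y$ to the convex set
\[
\{y':\langle\mathbf v_w,y'\rangle\leq0.95\text{ for all }w\in U\}.
\]
This function is convex and $1$-smooth on the whole space. If $\|y\|\leq R$ and $y$ violates one constraint, then its projection onto that half-space has norm at most $R$. By \eqref{eq:separate}, the projection satisfies all the other constraints. Hence
\[
\Psi_U(y)=\sum_{w\in U}\psi_w(y)\qquad\text{for }\|y\|\leq R.
\]

\emph{Sub-functions.}
Fix nonempty codes $V_1,\dots,V_{k'}$, and let $V_j=\emptyset$ for $k'<j\leq k$. Put
\[
q(x)=\frac{\eta-\eta^2}2\|y\|^2+2\mu(R^2-\|x\|^2),
\]
so that $0\leq q\leq\eta$ on $B$. We use \emph{coordinate functions} and \emph{anchor functions}:
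\begin{align*}
g_i(x)&=\tfrac12(y_i-1)^2+\tfrac\mu2\|x\|^2,&&i\in[m]\times\bZ_k,\\
a_{j,U}(x)&=1600\,\|u-e_j/10\|^2+q(x)+\Psi_U(y)-\mu\Psi_{V_j}(y),&&j\in[k],\ U\subset V_j.
\end{align*}
All of them are $3200$-smooth and $\mu$-strongly convex, with minimizers in $B$. This is clear for $g_i$. The function $a_{j,U}$ is a sum of a function of $u$ and a function of $y$. The first is an isotropic quadratic with curvature $3200-4\mu$, whose minimizer has norm below $0.11$. The second is $2$-smooth, is minimized at $0$, and is strongly convex with modulus $\eta-\eta^2-5\mu\geq2\mu$.

The rescaling $f\mapsto f(2R\,\cdot)/(12800R^2)$ therefore gives functions obeying Assumption~\ref{asp:smooth} whenever
\begin{equation}\label{eq:kappa}
\kappa\geq25600\sqrt m.
\end{equation}
It changes excess risks by an absolute factor. We take $\kappa_0=204800$, without trying to optimize it.

\emph{Distributions.}
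For each $j$, let $\nu_j$ be a distribution on subsets $U\subset V_j$, and write $\nu_j(w)$ for the probability that $w\in U$. Define $P_\nu$ as follows. With probability $1/2$, output $g_i$ for a uniform $i$. Otherwise output $a_{j,U}$ for a uniform $j$ and $U\sim\nu_j$. Let $F_\nu$ be the risk under $P_\nu$.

We say that $(u,y)$ \emph{belongs to} $j$ if $\|u-e_j/10\|<1/20$. A point belongs to at most one $j$. Consider a tuple $X$ with components $x_l=(u_l,y_l)$. Let $y^{(j)}=y_l$ if $l$ is the only index for which $x_l$ belongs to $j$, and let $y^{(j)}=0$ if there are no such indices or several.

\begin{lemma}\label{lem:calibration}
Let $c_0=(1+\mu R^2-\eta)/2$. For every $X\in B^k$,
\begin{equation}\label{eq:Flower}
F_\nu(X)\geq\frac{c_0}2+\frac1{2k}\sum_{j\leq k'}\sum_{w\in V_j}\big(\nu_j(w)-\mu\big)\psi_w(y^{(j)}).
\end{equation}
If the words $w_j\in V_j$, $j\leq k'$, are pairwise disjoint, then
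\begin{equation}\label{eq:Fupper}
\min_{B^k}F_\nu\leq\frac{c_0}2+\frac{\psi_*}{2k}\sum_{j\leq k'}\big(\nu_j(w_j)-\mu\big).
\end{equation}
\end{lemma}

\begin{proof}
We begin with the coordinate functions. Put
\[
D_l=R^2-\|x_l\|^2,\qquad\theta_l=\frac\eta2\Big(1-\frac{D_l}8\Big),\qquad\alpha_l=\frac1{4\theta_l}-\frac12>0.
\]
Completing the square gives
\[
g_i(x_l)=c_0+\theta_l-y_{l,i}+\tfrac12y_{l,i}^2\geq c_0-\alpha_ly_{l,i}^2.
\]
Hence $\min_lg_i(x_l)\geq c_0-\sum_l\alpha_ly_{l,i}^2$. Since $(1-D_l/8)^{-1}\leq1+D_l/4$ and $\|y_l\|^2\leq2$,
\[
\frac{\alpha_l}m\|y_l\|^2\leq\Big(\frac{\eta-\eta^2}2+\mu D_l\Big)\|y_l\|^2\leq q(x_l).
\]
Averaging over $i$, we obtain
\begin{equation}\label{eq:coord}
\frac1{km}\sum_i\min_lg_i(x_l)\geq c_0-\frac1k\sum_lq(x_l).
\end{equation}

Next consider the anchors. Let $b_{j,U}=\Psi_U-\mu\Psi_{V_j}$, so that $b_{j,U}(0)=0$ and $|b_{j,U}(y)|\leq1$ for $\|y\|\leq R$. On $B$ we have $a_{j,U}\geq-1$, and $a_{j,U}\geq3$ at points that do not belong to $j$. Let $n_j$ be the number of components that belong to $j$, and let $q_j$ be the sum of $q$ over them. We claim that
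\[
\min_la_{j,U}(x_l)\geq q_j+3(1-n_j)+b_{j,U}(y^{(j)}).
\]
If $n_j=0$, the right-hand side equals $3$. If $n_j=1$, it is at most $2$, and also at most the value of $a_{j,U}$ at the component that belongs to $j$. If $n_j\geq2$, it is at most $3-2n_j\leq-1$. This proves the claim.

The sum $\sum_j(1-n_j)$ counts the components that belong to no $j$. So $\sum_j[q_j+3(1-n_j)]\geq\sum_lq(x_l)$. Average the claim over $j$ and $U$, add \eqref{eq:coord}, and divide by two. This gives \eqref{eq:Flower}.

For \eqref{eq:Fupper}, extend $w_1,\dots,w_{k'}$ to $k$ pairwise disjoint words, and take $x_j=(e_j/10,\mathbf v_{w_j})$. Then $D_j=0$ and $q(x_j)=(\eta-\eta^2)/2$. For each $i$, exactly one component has $y_{l,i}=\eta$, and there $g_i=c_0-(\eta-\eta^2)/2$. Evaluating each $a_{j,U}$ at $x_j$ gives the bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Take $m=\max\{64,\lfloor(\kappa_\eps/25600)^2\rfloor\}$. Then \eqref{eq:kappa} holds, $d\lesssim k\kappa_\eps^2$, and $\eta\asymp1/\kappa_\eps$.

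Let $k'=\lceil k/100\rceil$, and let $V\subset\bZ_k^m$ be a code with $|V|\geq k^{m/8}$. Let $V_1,\dots,V_{k'}$ be translates of $V$ by independent uniform words. The probability that $k'$ independent uniform words are pairwise disjoint is
\[
\prod_{j=0}^{k'-1}(1-j/k)^m\geq e^{-mk'(k'-1)/k}\geq e^{-mk'/100}.
\]
We can therefore fix the translates so that the set $\Omega\subset V_1\times\dots\times V_{k'}$ of pairwise disjoint tuples satisfies $|\Omega|\geq|V|^{k'}e^{-mk'/100}$.

Let $P_0$ be the distribution $P_\nu$ in which $U$ contains each word of $V_j$ independently with probability $\mu$. For $\omega\in\Omega$, let $P_\omega$ be the same, except that under $\nu_j$ the word $\omega_j$ is included with probability $(1-\tau)\mu$. Here
\[
\tau=\min\Big\{1,\tfrac12\sqrt{s/\eta^3}\Big\}.
\]
Bounding the relative entropy of two Bernoulli laws by their $\chi^2$-divergence gives
\[
\operatorname{KL}(P_\omega\|P_0)\leq\frac{k'}{2k}\cdot\frac{\tau^2\mu}{1-\mu}\leq\frac{k'\tau^2\mu}k.
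\]
For the output $\hX$ of an estimator, let $Z$ be the number of $j\leq k'$ with $\psi_{\omega_j}(y^{(j)})>0$. By Lemma~\ref{lem:calibration}, the excess risk under $P_\omega$ satisfies
\begin{equation}\label{eq:Z}
\cE(\hX)\geq\frac{\tau\mu\psi_*}{2k}\Big(k'-\frac54Z\Big).
\end{equation}

We compare two joint laws of $\omega$, the sample and $\hX$. Under $\mathbb P$, the tuple $\omega$ is uniform on $\Omega$ and the sample comes from $P_\omega$. Under $\mathbb Q$, the tuple $\omega$ is uniform on $V_1\times\dots\times V_{k'}$ and the sample comes independently from $P_0$. The chain rule gives
\[
\operatorname{KL}(\mathbb P\|\mathbb Q)\leq\frac{mk'}{100}+\frac{Nk'\tau^2\mu}k.
\]
Under $\mathbb Q$ and given $\hX$, the indices $j$ contribute to $Z$ independently. By \eqref{eq:separate}, each does so with probability at most $1/|V|$. Hence $\bE_{\mathbb Q}|V|^Z\leq2^{k'}$.

Apply the Donsker--Varadhan inequality $\bE_{\mathbb P}\varphi\leq\operatorname{KL}(\mathbb P\|\mathbb Q)+\ln\bE_{\mathbb Q}e^\varphi$ to $\varphi=Z\ln|V|$. Since $\ln|V|\geq\frac m8\ln k$, we get
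\[
\frac{\bE_{\mathbb P}Z}{k'}\leq\frac8{100\ln k}+\frac{\tau^2\eta^3}s+\frac8m\leq\frac18+\frac14+\frac18=\frac12.
\]
By \eqref{eq:Z}, some $\omega\in\Omega$ satisfies
\[
\bE\,\cE(\hX)\gtrsim\tau\eta\asymp\min\big\{\eta,\sqrt{s/\eta}\big\}\asymp\min\big\{1/\kappa_\eps,\sqrt{s\kappa_\eps}\big\}\geq\eps.
\]
The last step uses $\kappa_\eps\leq1/\eps$ and \eqref{eq:fixed}.\qed

\subsection{Proof of Theorem~\ref{thm:ermlower}}
Put $n=N/k$. In view of Theorem~\ref{thm:lower}, it suffices to prove a lower bound of order $\min\{1,\kappa^2/n\}$. We use a small absolute constant $c_1\leq25600^{-2}$ and large absolute constants $m_0\geq64$ and $K_3$. Set
\[
m=\lfloor c_1\min\{\kappa^2,n\}\rfloor,\qquad\beta=\frac m{50n}.
\]

Two ranges are already covered by Theorem~\ref{thm:lower}. If $m\leq m_0$, then $\min\{1,\kappa^2/n\}\lesssim\min\{1,1/n\}\lesssim\eps$. So assume $m>m_0$, in which case $\beta\asymp\min\{1,\kappa^2/n\}$. If $\beta\leq K_3\eta$, then $m^{3/2}\lesssim n$. This gives $\beta\lesssim n^{-1/3}$ and $\beta\lesssim(\sqrt m/n)^{1/2}\leq\sqrt{\kappa/n}$, so $\beta\lesssim\eps$. We may therefore assume $\beta>K_3\eta$ as well.

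Condition \eqref{eq:kappa} holds. Let $k'=\lfloor k/2\rfloor\geq k/3$. For $j\leq k'$, let $V_j$ be a code of at least $2^{m/8}$ words over the letters $\{2j-2,2j-1\}$. Words from different codes are then disjoint. Let $\nu_j$ include each word of $V_j$ independently with probability $\beta$, and let $P=P_\nu$.

\emph{Step 1: the training objective.}
Let $\hat\nu_j$ be the empirical law of $U$ among the sampled anchors with index $j$, or the point mass at $\emptyset$ if there are none. Let $\xi_i$ and $\xi_j'$ be the empirical minus the true frequencies of $g_i$ and of the anchor index $j$. Then $\bE\sum_i\xi_i^2\leq1/N$ and $\bE\sum_j(\xi_j')^2\leq1/N$, and
\[
F_N(X)-F_{\hat\nu}(X)-\frac12\sum_i\xi_i=\sum_i\xi_i\Big(\min_lg_i(x_l)-\frac12\Big)+\sum_j\xi_j'\,\bE_{U\sim\hat\nu_j}\min_la_{j,U}(x_l).
\]
On $B$, the anchors are bounded by an absolute constant, and $|g_i(x)-\frac12|\leq2|y_i|+\eta$. Thus
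\[
\sum_i\Big(\min_lg_i(x_l)-\frac12\Big)^2\leq8\sum_l\|y_l\|^2+2km\eta^2\leq11k.
\]
By the Cauchy--Schwarz inequality,
\[
\bE\sup_{X\in B^k}\Big|F_N(X)-F_{\hat\nu}(X)-\frac12\sum_i\xi_i\Big|\lesssim\sqrt{k/N}\leq\sqrt{c_1}\,\eta,
\]
with an implied constant that does not depend on $c_1$. The term $\frac12\sum_i\xi_i$ does not depend on $X$, and $\hX$ minimizes $F_N$. For small enough $c_1$, we conclude that
\begin{equation}\label{eq:nearly}
\bE F_{\hat\nu}(\hX)\leq\bE\min F_{\hat\nu}+\frac{\psi_*\mu}{16}.
\end{equation}

\emph{Step 2: some words are never sampled.}
Fix $j\leq k'$. The number of sampled anchors with index $j$ is binomial with mean $n/2$, so it exceeds $n$ with probability at most $e^{-n/6}\leq e^{-m/6}$. Given any value of this number up to $n$, the words of $V_j$ have $\hat\nu_j(w)=0$ independently, each with probability at least $p=e^{-2\beta n}=e^{-m/25}$. The conditional probability that none does is at most
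\[
(1-p)^{|V_j|}\leq\frac1{p|V_j|}\leq e^{m/25}2^{-m/8}\leq e^{-m/25}.
\]
Let $w_j$ minimize $\hat\nu_j(w)$ over $V_j$. For large enough $m_0$, we get $\bE\hat\nu_j(w_j)\leq2e^{-m/25}\leq\mu/4$. Applying \eqref{eq:Fupper} to $\hat\nu$ gives
\begin{equation}\label{eq:clean}
\bE\min F_{\hat\nu}\leq\frac{c_0}2-\frac{\psi_*\mu}8.
\end{equation}

\emph{Step 3: the minimizer overfits.}
Let $S(X)=\frac1{2k}\sum_j\Psi_{V_j}(y^{(j)})$. By \eqref{eq:Flower}, $F_{\hat\nu}(\hX)\geq c_0/2-\mu S(\hX)$. With \eqref{eq:nearly} and \eqref{eq:clean}, this gives $\bE S(\hX)\geq\psi_*/16$.

Applying \eqref{eq:Flower} to $\nu$ gives $F_\nu(\hX)\geq c_0/2+(\beta-\mu)S(\hX)$. On the other hand, the tuple with components $(e_j/10,0)$ has risk at most $c_0/2+\eta$. Hence
\[
\bE\,\cE(\hX)\geq\frac{(\beta-\mu)\psi_*}{16}-\eta\gtrsim\beta\asymp\min\Big\{1,\frac{\kappa^2k}N\Big\},
\]
provided that $K_3$ is large enough.\qed

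\end{document}
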